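# A Sharp Second-Order Lower Bound for the Cramér–von Mises Risk of the Szasz–Mirakyan Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations the Szasz–Mirakyan estimator can save over the empirical distribution function, when its smoothing parameter is nonrandom and squared error is integrated against $dF$. For every fixed continuous distribution function $F$ on the positive half-line, the largest saving is $(\kappa(F)+o(1))n^{2/3}$. We compute $\kappa(F)$ and prove that
$$\kappa(F)<\tfrac{9}{10}(6/\pi)^{2/3}=1.3854\ldots$$
This constant is best possible, and no smoothness or moment condition is needed. The saving is also $O(n^{2/3})$ uniformly in $F$. The sharp constant is not uniform: distributions that change with $n$ can save more than $1.51\,n^{2/3}$ observations.

*Keywords.* Distribution function estimation, Szasz–Mirakyan operator, Deficiency, Lower bound, Concentration function, Gagliardo–Nirenberg inequality

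## 1 Introduction

This paper asks how much can be gained by smoothing a sample of lifetimes with Poisson weights. Let $\mathcal F$ be the class of continuous distribution functions on $[0,\infty)$ with $F(0)=0$. Let $X,X_1,X_2,\dots$ be independent with distribution function $F\in\mathcal F$, and let $F_n$ be the empirical distribution function (EDF). The Szasz estimator of Hanebeck and Klar (2021) is
$$\hat F_{m,n}(x)=\sum_{k=0}^\infty F_n(k/m)V_{k,m}(x),\qquad V_{k,m}(x)=e^{-mx}\frac{(mx)^k}{k!}.$$

Hanebeck and Klar assume that the density $f$ and its derivative are continuous and bounded, and they integrate the squared error against $e^{-ax}f(x)\,dx$ with $a>0$. They prove that, for suitable $m$, the EDF needs of order $n^{2/3}$ additional observations to match the Szasz estimator.

Can a more favourable distribution give a much larger saving? For the Bernstein estimator on $[0,1]$ (Leblanc, 2012) there is no limit, since with degree one it estimates the uniform distribution without error. On the half-line one might try nearly flat densities, to make the bias small. One might also try unbounded densities or singular distributions, to make the variance reduction large. We show that all such attempts meet the same ceiling.

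We use the mean integrated squared error from the simulation study of Hanebeck and Klar, which is the Cramér–von Mises risk
$$\operatorname{MISE}[\hat F]=\mathbb E\int(\hat F-F)^2\,dF .$$
Unlike the version with $a>0$, it does not depend on the unit of time. Since $\operatorname{MISE}[F_k]=1/(6k)$, the largest number of observations that a nonrandom $m$ can save is the deficiency
$$D_n(F)=\sup_{m>0}\,\min\Big\{k\in\mathbb N:\frac1{6k}\le\operatorname{MISE}[\hat F_{m,n}]\Big\}-n .$$
Here $m$ may depend on both $n$ and $F$. Our results are as follows.

1. For every fixed $F\in\mathcal F$, the ratio $D_n(F)/n^{2/3}$ has an explicit limit $\kappa(F)$. The limit is positive exactly when $F$ has a density $f$ with $f^{3/2}$ in a certain weighted Sobolev space.
2. The supremum of $\kappa$ over $\mathcal F$ is $\kappa^*=\frac9{10}(6/\pi)^{2/3}$, and it is not attained. The exponential distribution already achieves about 77% of it.
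3. For all large $n$, we have $1.51\,n^{2/3}\le\sup_{F\in\mathcal F}D_n(F)\le Cn^{2/3}$, with an absolute constant $C$.

Poisson smoothing of empirical quantities goes back to Gawronski and Stadtmüller (1980) and Chaubey and Sen (1996). The variance constant of the Szasz estimator is due to Ouimet (2021), and Lyu, Ouimet and Feng (2026) extend the deficiency results to compact subsets of the open orthant. These expansions all assume that $F$ is smooth.

For kernel estimators, deficiency was studied by Reiss (1981) and Falk (1983). Jones (1990) optimizes the gain over the kernel, and Chacón, Monfort and Tenreiro (2014) show that signed kernels give a first-order gain for special distributions. The second-order minimax bounds of Golubev and Levit (1996) concern the worst distribution in a smoothness class. Our bound concerns the best distribution, as does the maximal smoothing principle of Terrell (1990) for densities.

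The main difficulty is that the usual expansion is unavailable for general $F$. Converse theorems in the supremum norm (Totik, 1994) do not suffice, because the squared bias is integrated against a measure that may be singular and may sit where the bias is small. We use instead a nonasymptotic inequality between the integrated squared bias and the concentration function of $\sqrt X$. The sharp constant then comes from a classical inequality of Sz.-Nagy (1941).

Section 2 gives an exact formula for the MISE and introduces the relevant regularity condition. Section 3 contains the main results, Section 4 draws comparisons, and Section 5 concludes. The longer proofs are in the Appendix.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The variable $N_s$ is Poisson with mean $s$, and $\Gamma_k$ is a sum of $k$ independent standard exponential variables, so that $\mathbb P(N_s\ge k)=\mathbb P(\Gamma_k\le s)$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

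## 2 The Szasz Estimator for an Arbitrary Continuous Distribution

Let $S_mw(x)=\mathbb E\,w(N_{mx}/m)$ be the Szasz–Mirakyan operator, and put $U_m(x,y)=\mathbb P(N_{mx}\ge my)$. Then $\hat F_{m,n}(x)=n^{-1}\sum_{i\le n}U_m(x,X_i)$, with bias $b_m=S_mF-F$. Define
$$B_m=\int b_m^2\,dF,\qquad \gamma_m(x)=\int U_m(x,y)\{1-U_m(x,y)\}\,dF(y),\qquad G_m=\int\gamma_m\,dF .$$

### 2.1 Basic Properties

The first lemma shows that $G_m/n$ is the gain from smoothing and $B_m$ is its cost.

**Lemma 1.** *For $F\in\mathcal F$, $m>0$ and $n\ge1$,*
$$\operatorname{MISE}[\hat F_{m,n}]=\frac1{6n}-\frac{G_m}{n}+\Big(1-\frac1n\Big)B_m+\frac{A_m}{n},\tag{1}$$
*where $A_m=\int b_m(1-2F)\,dF$ satisfies $|A_m|\le B_m^{1/2}$.*

*Proof.* Fix $x$ and let $U=U_m(x,X)$. Since $\mathbb EU=F+b_m$ and $\mathbb EU^2=\mathbb EU-\gamma_m$,
$$\operatorname{Var}U=F(1-F)+b_m(1-2F)-b_m^2-\gamma_m .$$
Integrate $b_m^2+n^{-1}\operatorname{Var}U$ against $dF$. The bound on $A_m$ follows from the Cauchy–Schwarz inequality. ∎

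### 2.2 Regular Distributions

We call $F\in\mathcal F$ *regular* if it has a density $f$ such that $u=f^{3/2}$ is locally absolutely continuous on $(0,\infty)$ and $\int_0^\infty x^2u'(x)^2dx<\infty$. Regularity is assumed only where stated. For regular $F$, put
$$C_2=\frac1{\sqrt\pi}\int_0^\infty\sqrt x\,f^2\,dx,\qquad C_3=\frac19\int_0^\infty x^2u'^2\,dx=\int_{\{f>0\}}\Big(\frac{xf'}2\Big)^2f\,dx .$$
These are the constants of Hanebeck and Klar with $a=0$. Both are positive.

They take a simpler form on the square-root scale. Let $g$ be the density of $Y=2\sqrt X$, so that $g(2\sqrt x)=\sqrt x f(x)$. Put
$$J(g)=\frac49\int\{(g^{3/2})'\}^2\,dy=\int_{\{g>0\}}g\,g'^2\,dy .$$

**Lemma 2.** *Let $F$ be regular. Then $\int f^3<\infty$. The function $g^2$ is absolutely continuous, has an integrable derivative, and tends to zero at $0$ and $\infty$. Moreover,*
$$\sqrt\pi\,C_2=\int g^2\,dy,\qquad 4C_3=J(g)+\frac1{12}\int f^3\,dx.\tag{2}$$

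*Proof.* By the Cauchy–Schwarz inequality, $u'$ is integrable on $(1,\infty)$. Thus $u$ has a limit at infinity, which is zero because $f$ is integrable. Hardy's inequality gives $\int f^3=\int u^2\le4\int x^2u'^2$. Hence also $\int f^2\le(\int f^3)^{1/2}<\infty$.

The derivatives
$$(xu^2)'=u^2+2u\,xu',\qquad (xf^2)'=f^2+\tfrac43f^{1/2}xu'$$
are therefore integrable. So $xu^2$ and $xf^2$ have limits at $0$ and $\infty$, and these vanish because $u^2$ and $f^2$ are integrable. This proves the assertions about $g^2$, and it gives $\int xuu'=-\frac12\int u^2$.

Now substitute $y=2\sqrt x$. The first identity in (2) is immediate. Since $g^{3/2}(y)=x^{3/4}u(x)$,
$$\tfrac94J(g)=\int\big(xu'+\tfrac34u\big)^2dx=9C_3-\tfrac3{16}\int u^2dx,$$
which is the second identity. ∎

Chen (2000) uses a similar integration by parts to compare gamma kernel density estimators.

## 3 Lower Bounds and Asymptotic Properties

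### 3.1 Bias and Variance

Define the concentration function
$$Q_m(L)=\sup_t\mathbb P\big(t\le\sqrt{mX}\le t+L\big)=Q_1(L/\sqrt m),\qquad M_m=Q_m(1).$$
Thus $M_m$ is the largest mass in one smoothing window. The next theorem shows that a large variance reduction requires a heavy window, and that a heavy window forces a large bias.

**Theorem 1.** *For all $F\in\mathcal F$, $m>0$ and $L\ge1$, we have $G_m\le CM_m$, $\sup|b_m|\le CM_m$ and*
$$M_m^2\le C\sqrt{B_mQ_m(L)}+C\,\frac{M_mQ_m(L)}{L}.\tag{3}$$
*In particular, letting $L\to\infty$,*
$$M_m^4\le CB_m\qquad\text{and}\qquad G_m^4\le CB_m.\tag{4}$$

Since $M_m>0$, it follows that $B_m>0$. For fixed $F$, the second bound in (4) has the correct order only in the regular case.

**Theorem 2.** *Fix $F\in\mathcal F$ and let $m\to\infty$.*

*(a) If $F$ is regular, then $m^{1/2}G_m\to C_2$ and $m^2B_m\to C_3$.*

*(b) If $F$ is not regular, then $G_m^4/B_m\to0$.*

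Both theorems are proved in the Appendix. By (1) and part (a), every regular $F$ satisfies
$$\operatorname{MISE}[\hat F_{m,n}]=\frac1{6n}-\frac{C_2+o(1)}{n\sqrt m}+\frac{C_3+o(1)}{m^2},\qquad m,n\to\infty.\tag{5}$$
This extends the MISE expansion of Hanebeck and Klar to $a=0$.

### 3.2 Optimal MISE and Deficiency of the Empirical Distribution Function

Define
$$\kappa(F)=\frac92\Big(\frac{C_2^4}{4C_3}\Big)^{1/3}\ \text{ if $F$ is regular},\qquad \kappa(F)=0\ \text{ otherwise}.$$

**Theorem 3.** *(a) For all $F\in\mathcal F$, $m>0$ and $n\ge1$,*
$$\operatorname{MISE}[\hat F_{m,n}]\ge\frac1{6n}-Cn^{-4/3},\qquad D_n(F)\le Cn^{2/3}.$$

*(b) For every fixed $F\in\mathcal F$, as $n\to\infty$,*
$$\inf_{m>0}\operatorname{MISE}[\hat F_{m,n}]=\frac1{6n}-\frac{\kappa(F)+o(1)}{6}\,n^{-4/3},\qquad \frac{D_n(F)}{n^{2/3}}\to\kappa(F).$$
*The same holds if $m$ is restricted to the integers.*

*Proof.* Write $\Delta(m,n)=1/(6n)-\operatorname{MISE}[\hat F_{m,n}]$. The minimum in the definition of $D_n$ equals
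$$\Big\lceil\frac{n}{1-6n\Delta(m,n)}\Big\rceil.\tag{6}$$

(a) The first bound is trivial for $n=1$. For $n\ge2$, use (1), (4) and $B_m\le1$ to get
$$\Delta(m,n)\le CB_m^{1/4}/n-B_m/2.\tag{7}$$
Maximizing over $B_m$ gives $\Delta(m,n)\le Cn^{-4/3}$. By (6), this bounds $D_n$ for all $n\ge n_0$, where $n_0$ is absolute. The MISE is nonincreasing in $n$ for fixed $F$ and $m$, which covers $n<n_0$.

(b) By Theorem 1 and the continuity of $F$, both $B_m$ and $G_m$ tend to zero as $m\to\infty$. Hence $\sup_m\Delta(m,n)\ge0$. If $F$ is regular, then (5) with $m=\lceil(4C_3n/C_2)^{2/3}\rceil$ gives $n^{4/3}\Delta(m,n)\to\kappa(F)/6$.

For the converse, suppose that $n^{4/3}\Delta(m_n,n)\to\lambda>0$ along a subsequence. By (7), $B_{m_n}=O(n^{-4/3})$. Then (4) gives $M_{m_n}\to0$. This forces $m_n\to\infty$, since $M_m$ is positive and nonincreasing in $m$.

Also $A_{m_n}/n=o(n^{-4/3})$, so (1) gives $G_{m_n}\ge\frac12\lambda n^{-1/3}$ eventually. Thus $G_{m_n}^4/B_{m_n}$ stays away from zero, and $F$ is regular by Theorem 2(b). Now (5) yields
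$$\lambda\le\max_{h>0}(C_2h-C_3h^4)=\kappa(F)/6 .$$
The assertion on $D_n$ follows from (6). ∎

### 3.3 The Sharp Constant

Let $f_E(t)=\frac34(1-t^2)_+$ be the Epanechnikov density, with distribution function $F_E$. It has variance $1/5$, and $\int f_E^2=3/5$ and $J(f_E)=9/20$.

**Theorem 4.** *Every $F\in\mathcal F$ satisfies*
$$\kappa(F)<\kappa^*=\frac9{10}\Big(\frac6\pi\Big)^{2/3}.$$
*The supremum of $\kappa$ is $\kappa^*$, even over infinitely differentiable densities with compact support in $(0,\infty)$.*

*Proof.* We may assume that $F$ is regular. The inequality of Sz.-Nagy (1941) states in this case that
$$\Big(\int g^2\Big)^4\le\frac{36}{125}J(g).\tag{8}$$
We include a short proof by the transport method of Cordero-Erausquin, Nazaret and Villani (2004).

Let $F_Y$ be the distribution function of $Y$, and put $\tau=F_E^{-1}\circ F_Y$, with values in $[-1,1]$. This function is continuous and nondecreasing, and $\tau(Y)$ has density $f_E$. On $\{g>0\}$ we have $\tau'=g/f_E(\tau)$. By the Cauchy–Schwarz inequality and Lemma 2,
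$$\Big(\int g^2\Big)^2\le\int g\,f_E(\tau)\int_{\{g>0\}}\frac{g^3}{f_E(\tau)}=\frac35\int g^2\,d\tau=-\frac35\int\tau\,(g^2)' .$$
Since $(g^2)'=\frac43g^{1/2}(g^{3/2})'$ and $\int\tau^2g=1/5$, the last expression is at most $\frac65\{J(g)/5\}^{1/2}$. This proves (8).

Combining (2) and (8),
$$\frac{C_2^4}{4C_3}\le\frac{36}{125\pi^2}\cdot\frac{J(g)}{J(g)+\frac1{12}\int f^3}<\frac{36}{125\pi^2},$$
which says that $\kappa(F)<\kappa^*$.

For sharpness, let $f_0$ be a smooth density with compact support and take $f(x)=f_0(x-\mu)$. As $\mu\to\infty$, we have $C_2\sim\sqrt{\mu/\pi}\int f_0^2$ and $4C_3\sim\mu^2J(f_0)$. Hence
$$\frac{C_2^4}{4C_3}\to\frac{(\int f_0^2)^4}{\pi^2J(f_0)} .$$
Finally, let $f_0$ run through mollifications of the Lipschitz function $f_E$. The right side tends to $36/(125\pi^2)$. ∎

Theorems 3 and 4 give the lower bound of the title.

**Corollary 1.** *For each $F\in\mathcal F$ there is $n_0(F)$ such that, for all $n\ge n_0(F)$ and all nonrandom $m>0$,*
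$$\operatorname{MISE}[\hat F_{m,n}]>\frac1{6n}-\frac3{20}\Big(\frac6\pi\Big)^{2/3}n^{-4/3}.$$
*The statement becomes false if $3/20$ is replaced by a smaller number.*

### 3.4 Distributions that Change with the Sample Size

The dependence of $n_0$ on $F$ cannot be removed.

**Theorem 5.** *For all large $n$, we have $\sup_{F\in\mathcal F}D_n(F)>1.51\,n^{2/3}$.*

The estimator depends on the data only through the cells $((k-1)/m,k/m]$ in which they fall. Moving mass within each cell therefore leaves its distribution unchanged, but can bring $F$ closer to its mean. The construction is given in the Appendix.

## 4 Theoretical Comparison

The extra term in (2) has a statistical meaning. Consider the Gaussian kernel estimator applied to the square roots of the data,
$$\tilde F_{m,n}(x)=\frac1n\sum_{i=1}^n\Phi\big(2\sqrt m(\sqrt x-\sqrt{X_i})\big).$$

**Theorem 6.** *Let $F$ be regular and $m\sim(nJ(g)/C_2)^{2/3}$. Then $\tilde F_{m,n}$ saves $(\tilde\kappa(F)+o(1))n^{2/3}$ observations over the EDF, where*
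$$\kappa(F)<\tilde\kappa(F)=\frac92\Big(\frac{C_2^4}{J(g)}\Big)^{1/3}\le\kappa^*.$$

The proof is in the Appendix. The two estimators have the same leading variance reduction, and the Szasz estimator pays an additional $\int f^3/(48m^2)$ in integrated squared bias. The kernel estimator attains $\kappa^*$ when $\sqrt X$ has a translated Epanechnikov density with support in $(0,\infty)$.

A Weibull density $\alpha x^{\alpha-1}e^{-x^\alpha}$ is regular exactly when $\alpha>2/3$. In that case,
$$\sqrt\pi\,C_2=\frac{\alpha\,\Gamma(2-\frac1{2\alpha})}{2^{2-1/(2\alpha)}},\qquad \int f^3=\frac{\alpha^2\,\Gamma(3-\frac2\alpha)}{3^{3-2/\alpha}},\qquad 4C_3=\frac{3\alpha^2-2\alpha+1}{9}\int f^3 .$$

*Table 1: Asymptotic savings, in units of $n^{2/3}$.*

| Distribution | Szasz, $\kappa$ | Kernel on square roots, $\tilde\kappa$ |
|---|---|---|
| Exponential | 1.063 | 1.243 |
| Weibull, $\alpha=2$ | 1.228 | 1.264 |
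| Weibull, $\alpha=4$ | 1.202 | 1.209 |
| Supremum over regular $F$ | 1.385 (not attained) | 1.385 (attained) |

### 4.1 Some Observations

*Transformations.* Let $t:[0,\infty)\to[0,\infty)$ be nonrandom, continuous and strictly increasing. Apply the Szasz estimator to the $t(X_i)$ and evaluate it at $t(x)$. The resulting MISE is that for the distribution of $t(X)$. Hence no fixed transformation, even one chosen with knowledge of $F$, reaches $\kappa^*$. If $t$ also depends on $n$, Theorem 3(a) still applies. Transformations estimated from the data, as in Swanepoel and Van Graan (2005), are not covered.

*Moments.* Under the smoothness assumption of Hanebeck and Klar, $4C_3\le\sup f'^2\cdot\mathbb EX^2$. A finite second moment therefore gives $\kappa(F)>0$, but no lower moment suffices. To see this, let $\psi$ be a smooth density with compact support in $(0,1)$, and take $f$ proportional to
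$$\sum_{j\ge1}2^{-j}\psi\big(2^j(x-2^j)\big).$$
Both $f$ and $f'$ are continuous and bounded. The $j$th bump has mass of order $4^{-j}$, so $\mathbb EX^p<\infty$ for $0<p<2$. Each bump contributes an amount bounded away from zero to $\int x^2ff'^2$. Thus $F$ is not regular and $D_n(F)=o(n^{2/3})$.

*The exponential weight.* For fixed $a>0$ there is no ceiling. The optimal deficiency constant of Hanebeck and Klar is $\frac34\{(C_2^S)^4/(4C_3^S)\}^{1/3}/C_1^S$, in their notation. For the exponential distribution with rate $\lambda\to0$, the constants $C_1^S,C_2^S,C_3^S$ have orders $\lambda^2,\lambda^2,\lambda^5$. Their deficiency constant has order $1/\lambda$, so a change of time unit makes it arbitrarily large.

## 5 Conclusions

For the Cramér–von Mises risk and nonrandom $m$, we have found the coefficient of $n^{2/3}$ in the saving of the Szasz estimator at every fixed continuous lifetime distribution. Irregular distributions save only $o(n^{2/3})$ observations, and regular ones stay below the sharp ceiling $\kappa^*n^{2/3}$ for large $n$. When the distribution may change with $n$, the best order is still $n^{2/3}$ and the constant is strictly larger. We have not determined that larger constant, and our bounds do not cover a data-dependent $m$.

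## Appendix

### Limit Theorem

We use the Edgeworth expansion for sums of exponential variables (Feller, 1971, Section XVI.4). Uniformly in $z\in\mathbb R$,
$$\mathbb P(\Gamma_k\le k+z\sqrt k)=\Phi(z)+\frac{(1-z^2)\phi(z)}{3\sqrt k}+O(1/k).\tag{9}$$
We also use Schur's test: a nonnegative kernel whose row and column integrals are at most $A$ defines an operator of norm at most $A$ on $L^2$. The same holds for sums.

### Properties of the Poisson Weights

For real $s,t>0$ and integers $j,k\ge1$, put
$$\delta(s,t)=\mathbb P(N_s\ge t)-\mathbb I(t\le s),\qquad r(j,k)=\mathbb P(\Gamma_k\le j)+\mathbb P(\Gamma_j\le k)-1 .$$
Then $b_m(x)=\int\delta(mx,my)\,dF(y)$, and
$$\delta(j,k)+\delta(k,j)=r(j,k)-\mathbb I(j=k).\tag{10}$$

**Lemma 3.**

*(a) $|\delta(s,t)|\le\exp\{-(\sqrt s-\sqrt t)^2\}$.*

*(b) $\mathbb P(N_j<k)\ge c$ whenever $1\le k<j$ and $\sqrt j-\sqrt k\le2$.*

*(c) $\sup_j\sum_k|r(j,k)|<\infty$. There is an integer $K_0\ge1$ such that $\sum_kr(j,k)_+\le3/4$ for all $j>K_0$.*

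*(d) $\sup_{s>0}\int_0^\infty|\delta(s,t)+\delta(t,s)|\,dt<\infty$.*

*(e) If $w$ is bounded and twice differentiable at $x>0$, then $m(S_mw-w)(x)\to xw''(x)/2$. The convergence is uniform on any compact set near which $w$ is $C^2$. If $w'$ has Lipschitz constant $\ell$, then $m|S_mw-w|(x)\le\ell x/2$.*

*Proof.* (a) Let $z=\sqrt{t/s}$. In both cases $t>s$ and $t\le s$, Markov's inequality gives
$$|\delta(s,t)|\le\mathbb Ez^{N_s-t}=\exp\{s(z-1)-t\log z\}.$$
Now use $\log z\ge1-1/z$.

(b) Here $k\ge j-4\sqrt j$, so the central limit theorem gives the bound for large $j$. For the remaining $j$, use $\mathbb P(N_j<k)\ge e^{-j}$.

(c) Put $z=(k-j)/\sqrt j$ and let $j\to\infty$. For $|z|\le\log j$,
$$\frac{j-k}{\sqrt k}=-z+\frac{z^2}{2\sqrt j}+O(|z|^3/j).$$
Applying (9) to both terms of $r$ gives
$$r(j,k)=\frac{(4-z^2)\phi(z)}{6\sqrt j}+O\Big(\frac{1+z^4}{j}\Big).$$
The error terms sum to $O(j^{-1/2}\log^5j)$.

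For $|z|>\log j$, part (a) and (10) bound $|r(j,k)|$ by $2e^{-z^2/9}$ if $k\le4j$, and by $2e^{-k/4}$ if $k>4j$. These terms sum to $o(1)$.

By convergence of Riemann sums, $\sum_k|r(j,k)|$ has a finite limit, and
$$\sum_kr(j,k)_+\to\frac16\int(4-z^2)_+\phi(z)\,dz\le\frac23 .$$
Each individual sum is finite by (a).

(d) Let $j=\lceil s\rceil$ and $k=\lceil t\rceil$, with $t\ne s$. Then
$$\delta(s,t)+\delta(t,s)=\mathbb P(\Gamma_k\le s)+\mathbb P(\Gamma_j\le t)-1.$$
This differs from $r(j,k)$ by at most $\mathbb P(j-1<\Gamma_k\le j)+\mathbb P(k-1<\Gamma_j\le k)$. Each of these probabilities sums to one over $k$; the first sum is the mean number of points of a unit Poisson process in $(j-1,j]$. The claim follows from (c).

(e) This is the classical Voronovskaya formula. The variable $\xi=N_{mx}/m$ has mean $x$, variance $x/m$ and fourth central moment $3x^2/m^2+x/m^3$. For any $\varepsilon>0$, the second-order Taylor remainder of $w(\xi)$ is at most $\varepsilon(\xi-x)^2$ plus a constant times $(\xi-x)^4$. This bound is uniform in the stated $C^2$ case. The last assertion follows from the first-order Taylor formula. ∎

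### Proof of Theorem 1

Replacing $X$ by $mX$, we may take $m=1$ and drop the subscript. Let $p_k=F(k)-F(k-1)$ and
$$H(x)=S_1F(x)=\sum_{k\ge1}p_k\mathbb P(\Gamma_k\le x).$$
Then $H$ is a distribution function and $b=H-F$.

*Step 1: elementary bounds.* Let $Z$ be either $\sqrt X$ or $\sqrt{\lceil X\rceil}$. These differ by at most one, so $Z$ gives mass at most $2M$ to any unit interval. Summing over unit intervals,
$$\sup_z\mathbb E\big[(1+|Z-z|)e^{-(Z-z)^2}\big]\le CM.\tag{11}$$
Since $U(1-U)\le|\delta|$, Lemma 3(a) and (11) give $G\le CM$ and $\sup|b|\le CM$.

Suppose that $b(x_0)=\eta>0$. For $x\ge x_0$ we have $b(x)\ge\eta-\{F(x)-F(x_0)\}$. Also $F(x_0)+\eta=H(x_0)\le1$. Since $F$ is continuous, $B\ge\int_0^\eta(\eta-t)^2dt=\eta^3/3$. A negative value of $b$ is treated in the same way, to the left of $x_0$. Hence $\sup|b|^3\le3B$, and so
$$\sup|b|^4\le CBM.\tag{12}$$

Inequality (3) is trivial for $1\le L<4$, since $M\le Q(L)$. Assume from now on that $L\ge4$, and put
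$$R=\sqrt{BQ(L)}+MQ(L)/L .$$
We must show that $M^2\le CR$.

*Step 2: summing the bias over a block of cells.* Let $K_0\le K<K'$ be integers, and write $I=\{K+1,\dots,K'\}$. By (10), Lemma 3(c) and Schur's test,
$$\sum_{j,k\in I}p_jp_k\delta(j,k)=\frac12\sum_{j,k\in I}p_jp_kr(j,k)-\frac12\sum_{j\in I}p_j^2\le-\frac18\sum_{j\in I}p_j^2 .$$
The cells to the left and right of the block enter through
$$P_-=\sum_{j\in I,\ k\le K}p_jp_k\mathbb P(N_j<k),\qquad P_+=\sum_{j\in I,\ k>K'}p_jp_k\mathbb P(N_j\ge k).$$
Indeed, $b(j)=\sum_kp_k\delta(j,k)$, and therefore
$$\sum_{j\in I}p_jb(j)\le-\frac18\sum_{j\in I}p_j^2-P_-+P_+.\tag{13}$$

The set of $x\in(j-1,j]$ with $F(j)-F(x)\le p_j/16$ has mass $p_j/16$. On this set $b(x)\le b(j)+p_j/16$, because $H$ is increasing. Thus
$$-p_jb(j)-\frac{p_j^2}{16}\le16\int_{(j-1,j]}|b|\,dF .$$
Summing over $I$ and using (13),
$$P_-+\frac1{16}\sum_{j\in I}p_j^2\le16\int_{(K,K']}|b|\,dF+P_+.\tag{14}$$

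*Step 3: averaging over the right endpoint.* Take $K'=\lfloor(\sqrt K+\theta)^2\rfloor$, with $\theta$ uniform on $[L/2,L]$. By the Cauchy–Schwarz inequality, the integral in (14) is at most $\sqrt{BQ(L)}$.

A given pair $j<k$ satisfies $j\le K'<k$ with probability at most $2(\sqrt k-\sqrt j)/L$. By Lemma 3(a) and (11), the mean of $P_+$ is at most
$$\frac2L\sum_{K<j\le(\sqrt K+L)^2}p_j\sum_{k>j}p_k(\sqrt k-\sqrt j)e^{-(\sqrt k-\sqrt j)^2}\le\frac{CMQ(L)}L .$$
Since $\theta\ge2$, we conclude that, for every $K\ge K_0$,
$$p_{K+1}^2+\sum_{k\le K<j\le(\sqrt K+2)^2}p_jp_k\mathbb P(N_j<k)\le CR.\tag{15}$$

*Step 4: the mass of a window.* Fix $t\ge0$. Let $W=\{k>K_0:t\le\sqrt k\le t+2\}$ and $w=\sum_{k\in W}p_k$. Then
$$\mathbb P(t\le\sqrt X\le t+1)\le F(K_0)+w.\tag{16}$$

We first show that $w^2\le CR$, and may assume $w>0$. If $p_k\ge w/3$ for some $k\in W$, apply (15) with $K=k-1$. Otherwise some $K\in W$ splits $W$ into two parts, each of mass at least $w/3$. The sum in (15) is then at least $cw^2$, by Lemma 3(b).

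It remains to bound $F(K_0)$. Since $K_0$ is an absolute constant,
$$cF(K_0)\le\sum_{k\le K_0}p_k\mathbb P(K_0<\Gamma_k\le K_0+1)\le H(K_0+1)-H(K_0)\le p_{K_0+1}+2\sup|b| .$$
By (15), (12) and $M\le Q(L)$, this gives $F(K_0)^2\le CR$. Taking the supremum over $t$ in (16) yields $M^2\le CR$. ∎

### Proof of Theorem 2(a)

*The variance term.* By Lemma 2, $g$ is bounded and continuous on $\mathbb R$ when extended by zero. In the definition of $\gamma_m(x)$, substitute $2\sqrt y=2\sqrt x+z/\sqrt m$. This gives
$$\sqrt m\,\gamma_m(x)=\int_{-2\sqrt{mx}}^\infty U(1-U)\,g(2\sqrt x+z/\sqrt m)\,dz,\qquad U=\mathbb P\big(N_{mx}\ge(\sqrt{mx}+z/2)^2\big).$$
Lemma 3(a) gives $U(1-U)\le e^{-z^2/4}$, so $\sqrt m\,\gamma_m$ is uniformly bounded. The central limit theorem gives $U\to1-\Phi(z)$. Since $\int\Phi(1-\Phi)=\pi^{-1/2}$, dominated convergence yields
$$\sqrt m\,\gamma_m(x_m)\to f(x)\sqrt{x/\pi}\qquad\text{whenever }x_m\to x>0.\tag{17}$$
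Integrating against $dF$, we obtain $\sqrt m\,G_m\to C_2$.

*The bias term.* By Lemma 3(e), $mf^{1/2}b_m\to xu'/3$ almost everywhere on $\{f>0\}$. On $\{f=0\}$ both sides vanish almost everywhere. By the generalized dominated convergence theorem, it suffices to dominate $mf^{1/2}|b_m|$ by a sequence that converges in $L^2(0,\infty)$.

Let $\xi=N_{mx}/m$ and define
$$k_m(x,s)=\mathbb E(s-\xi)_+-(s-x)_+,\qquad T_mh(x)=m\int_0^\infty k_m(x,s)\frac{h(s)}{s}\,ds .$$
The kernel $k_m$ equals $\mathbb E(s-\xi)_+$ for $s\le x$ and $\mathbb E(\xi-s)_+$ for $s>x$. In particular, it is nonnegative. We have
$$b_m(x)=\mathbb E\int_x^\xi\{f(t)-f(x)\}\,dt,\qquad f(x)^{1/2}|f(t)-f(x)|\le|u(t)-u(x)| .$$
Bounding the last difference by the integral of $|u'|$ and using Tonelli's theorem gives
$$mf^{1/2}|b_m|\le T_mh_0,\qquad h_0(s)=s|u'(s)|.\tag{18}$$
Here $h_0\in L^2$ by regularity.

Taylor's formula for $s\log s$ bounds the row integrals of $T_m$:
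$$m\int_0^\infty k_m(x,s)\frac{ds}s=m\,\mathbb E\Big[\xi\log\frac\xi x\Big]\le m\,\mathbb E\Big[\xi\Big(\frac\xi x-1\Big)\Big]=1 .$$
Since $\int V_{k,m}(x)\,dx=1/m$, the column integrals satisfy
$$\frac ms\int_0^\infty k_m(x,s)\,dx=\frac ms\Big\{\frac1m\sum_{k\ge0}\Big(s-\frac km\Big)_+-\frac{s^2}2\Big\}\le1 .$$
So $\|T_m\|\le1$ on $L^2$.

Now let $h$ be smooth with compact support in $(0,s_0)$. Choose $w$ with $w''(s)=h(s)/s$ and $w=0$ on $[s_0,\infty)$. Taylor's formula gives $T_mh=m(S_mw-w)$. By Lemma 3(e), this converges boundedly to $h/2$ on $(0,4s_0]$. For $x>4s_0$, Lemma 3(a) gives $|T_mh(x)|\le m\sup|w|\,e^{-mx/4}$. Thus $T_mh\to h/2$ in $L^2$.

By density and the norm bound, the same holds for every $h\in L^2$. In particular, the right side of (18) converges in $L^2$, and hence $m^2B_m\to\int(xu'/3)^2dx=C_3$. ∎

### Proof of Theorem 2(b)

Suppose that $G_m^4\ge\eta B_m$ along a sequence $m\to\infty$, for some $\eta>0$. We show that $F$ is regular. All limits below are along this sequence.

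*Step 1: $F$ has a locally bounded density.* By Theorem 1, $B_m\le CM_m^4/\eta$. Apply (3) with $L=1/M_m$ and divide by $M_m^2$. This gives
$$1\le C\sqrt{q_m/\eta}+Cq_m,\qquad q_m=Q_1\Big(\frac1{\sqrt m\,M_m}\Big).$$
Hence $q_m$ stays away from zero. But $Q_1(t)\to0$ as $t\to0$, because $F$ is continuous. So $\sqrt m\,M_m\le\Lambda$ for some finite $\Lambda$, and consequently $m^2B_m\le\Lambda_1^2$ for some finite $\Lambda_1$.

For each $t>0$,
$$Q_1(t)\le\lceil t\sqrt m\rceil M_m\le\Lambda t+o(1).$$
Thus $\sqrt X$ has a bounded density, and $X$ has a density $f$ that is locally bounded on $(0,\infty)$.

*Step 2: the weak limit of the bias.* We claim that, for each $\psi\in C_c^\infty(0,\infty)$,
$$m\int\psi\,b_mf\,dx\to-\frac14\int(x\psi)'f^2\,dx.\tag{19}$$
We use symmetrization, a standard device for nonlocal quadratic terms.

Choose a compact interval $I\subset(0,\infty)$ whose interior contains the support of $\psi$. For $h\in L^2(I)$, put
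$$\mathcal E_m(h)=m\int_I\int_I\psi(x)\delta(mx,my)h(x)h(y)\,dy\,dx .$$
By Lemma 3(a), the left side of (19) equals $\mathcal E_m(f|_I)+o(1)$. The symmetrized kernel of $\mathcal E_m$ is bounded in absolute value by
$$m\sup|\psi'|\,|x-y|\,e^{-m(\sqrt x-\sqrt y)^2}+m\sup|\psi|\,\big|\delta(mx,my)+\delta(my,mx)\big| .$$
This bound is symmetric. Its integral over $y\in I$ is bounded uniformly in $x\in I$ and $m$, by a Gaussian integral for the first term and Lemma 3(d) for the second. By Schur's test, the forms $\mathcal E_m$ are uniformly bounded on $L^2(I)$.

If $h$ is smooth and supported in the interior of $I$, apply Lemma 3(e) to its primitive. This gives
$$\mathcal E_m(h)\to\frac12\int x\psi hh'\,dx=-\frac14\int(x\psi)'h^2\,dx .$$
By uniform boundedness, convergence to the last expression extends to all $h\in L^2(I)$. This proves (19).

*Step 3: regularity.* From (19) and $m^2B_m\le\Lambda_1^2$,
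$$\Big|\int(x\psi)'f^2\,dx\Big|\le4\Lambda_1\Big(\int\psi^2f\,dx\Big)^{1/2}.$$
By the Riesz representation theorem, $x(f^2)'=\beta f$ in the sense of distributions, for some $\beta$ with $\int\beta^2f<\infty$. The function $\beta f$ is integrable, so we may choose $f$ such that $f^2$ is locally absolutely continuous.

For $\varepsilon>0$, the derivative of $(f^2+\varepsilon)^{3/4}$ is bounded in absolute value by $\frac34|\beta|f^{1/2}/x$, which is locally integrable. Letting $\varepsilon\to0$ shows that $u=f^{3/2}$ is locally absolutely continuous, with $|xu'|\le\frac34|\beta|f^{1/2}\in L^2$. So $F$ is regular. ∎

### Proof of Theorem 5

Let $\mu=5/2$, and let $F$ have density $f(x)=f_E(x-\mu)$. For an integer $m\ge2$, put $p_k=F(k/m)-F((k-1)/m)$. Define $F^{(m)}\in\mathcal F$ by spreading the mass $p_k$ uniformly over a subinterval of $((k-1)/m,k/m]$ of length $m^{-2}$. This subinterval lies at the left end of the cell if $k/m\le\mu$, and at the right end otherwise.

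The kernel $U_m(x,y)$ depends on $y$ only through $\lceil my\rceil$. Hence $F^{(m)}$ and $F$ have the same functions $H=S_mF$ and $\gamma_m$. No mass has moved by more than $1/m$, so (17) and bounded convergence give $\sqrt m\,G_m(F^{(m)})\to C_2$, where $C_2$ is the constant of $F$.

Put $\beta_k=H(k/m)-F(k/m)$. Since $H'=m\sum_kp_{k+1}V_{k,m}\le3/4$, the function $H$ varies by $O(m^{-2})$ on each subinterval. The contribution of cell $k$ to $B_m(F^{(m)})$ is therefore
$$p_k\int_0^1\{\beta_{k-1}-tp_k+O(m^{-2})\}^2dt\qquad\text{or}\qquad p_k\int_0^1\{\beta_k+tp_k+O(m^{-2})\}^2dt,$$
according as its mass lies at the left or the right end.

By Lemma 3(e), the numbers $m\beta_k$ are bounded near the support of $f$. They approach $xf'(x)/2$ as $k/m\to x$, uniformly on compact subsets of $(\mu-1,\mu+1)$. On this interval $f'$ is positive to the left of $\mu$ and negative to the right. It follows that
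$$m^2B_m(F^{(m)})\to\bar C_3=\int\!\!\int_0^1\Big(\frac{x|f'|}2-tf\Big)^2dt\,f\,dx .$$

Direct integration gives
$$\int x^2ff'^2=\frac9{20}\mu^2+\frac{27}{140},\qquad \int x|f'|f^2=\frac9{32}\mu,\qquad \int f^3=\frac{27}{70}.$$
Therefore
$$4\bar C_3=\frac9{20}\Big(\mu^2-\frac54\mu+\frac{11}7\Big)=\frac9{20}\mu^2\cdot\frac{263}{350}.$$
Next, $\sqrt{1+s}\ge1+s/2-s^2/4$ for $|s|\le2/5$, and $\int t^2f_E(t)^2dt=3/35$. These give $\sqrt\pi\,C_2\ge\frac35\sqrt\mu\cdot\frac{174}{175}$. Consequently,
$$\frac92\Big(\frac{C_2^4}{4\bar C_3}\Big)^{1/3}\ge\kappa^*\Big\{\Big(\frac{174}{175}\Big)^4\frac{350}{263}\Big\}^{1/3}>1.3^{1/3}\kappa^*>1.51 .$$
Take $m=\lceil(4\bar C_3n/C_2)^{2/3}\rceil$ and apply (1) and (6) to $F^{(m)}$. The saving, divided by $n^{2/3}$, converges to the left side of the last display. ∎

### Proof of Theorem 6

Lemma 1 holds for any kernel $U_m$ with values in $[0,1]$, and hence for $\tilde F_{m,n}$. In the variance calculation for Theorem 2(a), we now have $U=1-\Phi(z)$ exactly. So the limit is again $C_2$.

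For the bias we work on the scale of $Y$, with $\xi=y+Z/\sqrt m$ and $Z$ standard normal. By Lemma 2, the function $v=g^{3/2}$, extended by zero, is locally absolutely continuous on $\mathbb R$, with $v'\in L^2$. Taylor's formula shows that the bias $\tilde b_m$ satisfies $mg^{1/2}\tilde b_m\to v'/3$ almost everywhere.

The argument for (18) bounds $mg^{1/2}|\tilde b_m|$ by the convolution of $|v'|$ with $s\mapsto m\,\mathbb E(Z/\sqrt m-|s|)_+$. This kernel is one half of an approximate identity, so the convolution converges in $L^2$. Thus
$$m^2\int\tilde b_m^2\,g\,dy\to\frac19\int v'^2\,dy=\frac{J(g)}4 .$$
Hence (5) holds for $\tilde F_{m,n}$ with $J(g)/4$ in place of $C_3$, and (6) gives the stated saving. The two inequalities follow from (2) and (8). ∎

## References

Chacón, J. E., Monfort, P., Tenreiro, C. (2014). Fourier methods for smooth distribution function estimation. *Statist. Probab. Lett.* 84, 223–230.

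Chaubey, Y. P., Sen, P. K. (1996). On smooth estimation of survival and density functions. *Statist. Decisions* 14, 1–22.

Chen, S. X. (2000). Probability density function estimation using gamma kernels. *Ann. Inst. Statist. Math.* 52, 471–480.

Cordero-Erausquin, D., Nazaret, B., Villani, C. (2004). A mass-transportation approach to sharp Sobolev and Gagliardo–Nirenberg inequalities. *Adv. Math.* 182, 307–332.

Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. *Statist. Neerlandica* 37, 73–83.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Gawronski, W., Stadtmüller, U. (1980). On density estimation by means of Poisson's distribution. *Scand. J. Statist.* 7, 90–94.

Golubev, G. K., Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* 5, 1–31.

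Hanebeck, A., Klar, B. (2021). Smooth distribution function estimation for lifetime distributions using Szasz–Mirakyan operators. *Ann. Inst. Statist. Math.* 73, 1229–1247. arXiv:2005.09994.

Jones, M. C. (1990). The performance of kernel density functions in kernel distribution function estimation. *Statist. Probab. Lett.* 9, 129–132.

Leblanc, A. (2012). On estimating distribution functions using Bernstein polynomials. *Ann. Inst. Statist. Math.* 64, 919–943.

Lyu, G., Ouimet, F., Feng, C. (2026). Asymptotic properties of the multivariate Szász–Mirakyan estimator for cumulative distribution functions on the nonnegative orthant. arXiv:2601.18178.

Ouimet, F. (2021). On the Le Cam distance between Poisson and Gaussian experiments and the asymptotic properties of Szasz estimators. *J. Math. Anal. Appl.* 499, 125033.

Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. *Scand. J. Statist.* 8, 116–119.

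Swanepoel, J. W. H., Van Graan, F. C. (2005). A new kernel distribution function estimator based on a non-parametric transformation of the data. *Scand. J. Statist.* 32, 551–562.

Sz.-Nagy, B. (1941). Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)* 10, 64–74.

Terrell, G. R. (1990). The maximal smoothing principle in density estimation. *J. Amer. Statist. Assoc.* 85, 470–477.

Totik, V. (1994). Strong converse inequalities. *J. Approx. Theory* 76, 369–375.
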